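\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Et}{\widetilde{\mathrm{E}}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Op}{\mathcal{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\ADD}{\mathrm{ADD}}
\newcommand{\FAR}{\mathrm{FAR}}
\newcommand{\ANW}{\mathrm{ANW}}

\begin{document}
\title{Quickest Detection of Deception Attacks with Parsimonious
Watermarking: The Minimum Delay up to a Vanishing Term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Physical watermarking exposes data deception attacks on a networked control
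system, but every watermark applied before the attack adds to the control
cost. This paper studies the minimum average detection delay (ADD) over all
causal policies whose false alarm rate is at most $\alpha$ and whose average
number of pre-attack watermarks is at most $\beta$. The setting is that of
Naha, Teixeira, Ahl\'en and Dey: a stable linear Gaussian loop and controller,
a known stable autoregressive attack with a geometric$(\rho)$ start time, and
an informative Gaussian watermark of fixed covariance that is switched on or
off. Their main theorem approximates the delay of a two-threshold policy. We
determine the minimum ADD itself, including its constant term, with an error
of order $(\alpha/\min\{\beta,1\})^{\theta}$ for some $\theta>0$. The constant
is given by two control problems that do not involve $\alpha$. The error is
uniform in $\beta$. It is also uniform as $\rho\to0$ if the attack noise
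covariance differs from the nominal innovation covariance. We construct a
policy that attains the expansion, and we prove expansions with a power-law
error for the two-threshold policy. Finally, for small
$\alpha/\min\{\beta,1\}$, every feasible two-threshold policy is shown to miss
the minimum by at least a positive constant.
\end{abstract}

\section{Introduction}
A cyber-physical system closes its control loops over a communication network,
so its controller has to act on measurements whose origin it cannot see. In a
data deception attack, an adversary substitutes fabricated data for these
measurements. The plant then runs without true feedback until the substitution
is noticed, which makes the detection delay a central safety measure.

The defender can shorten this delay by adding a private random signal, the
watermark, to the control input. Genuine measurements respond to the watermark
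and fabricated ones do not. However, the watermark also disturbs a healthy
plant. Three quantities therefore compete: the average detection delay (ADD),
the false alarm rate (FAR), and the average number of watermarks (ANW) used
before the attack. In this paper, we study the best possible trade-off between
them.

\subsection{Related Work}
Physical watermarking was introduced in \cite{MoSinopoli} and extended to
general sensor attacks in \cite{SatKumar}. A CUSUM test with a persistent
watermark is analysed in \cite{NahaCusum}. The problem considered here was
posed by Naha, Teixeira, Ahl\'en and Dey \cite{Naha}. Their policy adds a
watermark when the logarithm of the Shiryaev statistic \cite{Shiryaev} is at
least $Th^S$, and stops when it reaches $Th^D$. Theorem~1 of \cite{Naha}
states that, for fixed $\rho$ and $Th^S$ and as $Th^D\to\infty$,
\begin{equation}\label{eq:old}
\ADD=\frac{Th^D+\bar r-\bar l}{\mu_1}+o(1),\qquad
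\FAR=\frac{\xi e^{-Th^D}}{\rho}\,(1+o(1)).
\end{equation}
Here $\mu_1$ is a Kullback-Leibler divergence (KLD) rate plus
$|\log(1-\rho)|$, and $\bar r,\bar l,\xi$ are renewal constants. No lower
bound over other policies is given. The optimality of two thresholds is
reported from simulations and left unproved.

For dependent data without control, the Shiryaev rule is first-order optimal
under general conditions \cite{TartVeer}. Its delay is expanded up to $o(1)$
for hidden Markov models in \cite{FuhTart}, where the optimality statement
remains of first order. For finite Markov chains, \cite{Yakir} gives an
optimal rule with a state-dependent threshold, while \cite{Ford} reports that
a constant threshold suffices.

For controlled observations that are conditionally independent, first-order
optimality is proved in \cite{BanVeer} for on-off sampling and in \cite{VFM}
for controlled sensing. A minimax procedure with a bounded excess delay under
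fixed experiment budgets is given in \cite{LubBan}. A square-root second-order
term is identified in \cite{LoBloch} for Bayesian detection under a covertness
constraint. To our knowledge, none of these works identifies the constant term
of the optimal delay for dependent, controlled data under a budget.

Several ideas used below are borrowed. Locating the constant term of a Bayes
risk through a limiting stopping or control problem goes back to work on iid
sequential tests \cite{Lorden,Keener}. Correcting Wald's identity by a
solution of a Poisson equation is standard for Markov data
\cite{Moustakides,FuhTart}. Our renewal argument adapts the coupling method of
\cite{Lindvall} and the weighted contraction of \cite{HairerMattingly} to a
Bellman equation.

\subsection{Contributions}
Under Assumptions A.1--A.3 below, our contributions are as follows.
\begin{enumerate}
\item We find the minimum ADD over all causal on-off watermarking policies and
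stopping rules, subject to $\FAR\le\alpha$ and $\ANW\le\beta$, up to an error
that is a positive power of $\alpha/\min\{\beta,1\}$. We also construct a
policy that attains it (Theorem~\ref{th:main}).
\item We prove a version of \eqref{eq:old} that accounts for the dependence of
the data. It has a power-law error, and $Th^S$ may grow with $Th^D$
(Theorem~\ref{th:two}).
\item We show that the best two-threshold policy exceeds the minimum ADD by an
amount between two positive constants when $\alpha/\min\{\beta,1\}$ is small
(Theorem~\ref{th:gap}). In this regime, two thresholds on the posterior
probability are therefore not optimal.
\end{enumerate}

Section~\ref{sec:model} gives the model, and Section~\ref{sec:strategy}
constructs the policy. Section~\ref{sec:results} contains the main results,
Section~\ref{sec:num} an example, and Section~\ref{sec:concl} the conclusion.
The proofs are in the appendices.

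\subsection{Notations}
We write $y^+=\max\{y,0\}$, $\E[Z;\Ev]=\E[Z\mathbf 1_{\Ev}]$ and
$|\m y|^2_{\m S}=\m y^T\m S\m y$. The KLD is denoted by
$\mathrm D(\cdot\|\cdot)$, and logarithms are natural. The symbols
$C,c,\theta$ denote positive constants that may change between occurrences.
These constants, their numbered versions, $\eps_0$, and the constants in
$O(\cdot)$ depend only on the matrices of the model and on the numbers
$\rho_1,q_1$ in A.3. In particular, they do not depend on $\alpha$, $\beta$,
$\rho$, the thresholds or the policy.

\section{System Model}\label{sec:model}
We use the model of \cite{Naha}.

\subsection{System model during normal operation}
The plant is
\[
\m x_{k+1}=\m A\m x_k+\m B\m u_k+\m w_k,\qquad \m y_k=\m C\m x_k+\m v_k,
\]
with independent white Gaussian noises of covariances $\m Q>0$ and $\m R>0$.
The controller receives $\bar{\m y}_k$, which equals $\m y_k$ before the
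attack. It runs the steady-state Kalman filter with gain $\m K$ and applies
the linear quadratic Gaussian (LQG) gain $\m L$:
\begin{align*}
\gamma_k&=\bar{\m y}_k-\m C(\m A\hat{\m x}_{k-1}+\m B\m u_{k-1}),\\
\hat{\m x}_k&=\m A\hat{\m x}_{k-1}+\m B\m u_{k-1}+\m K\gamma_k,\qquad
\m u_k=\m L\hat{\m x}_k+s_{k-1}\m e_k .
\end{align*}
The watermarks $\m e_k\sim\N(0,\Sigma_e)$ are iid, with $\Sigma_e\ge0$ fixed,
and $s_k\in\{0,1\}$ is chosen by the defender. The loop is in steady state at
time $0$, with $s_k=0$ for $k\le0$. Before the attack, $\gamma_k$ is
independent of the past and has law $\N(0,\Sigma_0)$, where $\Sigma_0>0$.

\subsection{Attack Model}
The attack starts at a time $\Gamma$ with
$\Pp\{\Gamma=k\}=\rho(1-\rho)^{k-1}$, $k\ge1$. For $k\ge\Gamma$ we have
$\bar{\m y}_k=\m z_k$, where
\[
\m z_k=\m A_a\m z_{k-1}+\m n_k,\qquad \m n_k\sim\N(0,\m Q_a)\ \text{iid},
\]
is stationary with covariance $\m Q_z$. The time $\Gamma$, the process $\m z$,
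the watermarks and the plant noises are mutually independent. The defender
knows $\rho$, $\m A_a$ and $\m Q_a$.

\textbf{Assumption A.1:} $\m Q_a>0$, and the matrices $\m A_a$, $\m A+\m{BL}$
and $\mathcal A=(\m I-\m{KC})(\m A+\m{BL})$ have spectral radius less than
one.

\section{Proposed detection strategy}\label{sec:strategy}
\subsection{Problem formulation}
Let $\chi_k$ stack $\bar{\m y}_k$, $\hat{\m x}_k$ and $s_{k-1}\m e_k$. The
information $\Psi_k$ is generated by $\chi_0$, by $(\gamma_j,\m e_j)$ for
$1\le j\le k$, and by an independent randomization variable. A
\emph{watermarking rule} is a sequence $s=(s_k)_{k\ge1}$ adapted to
$(\Psi_k)$. A \emph{policy} is a rule together with a stopping time
$\tau\ge1$. For the analysis, the system keeps running after $\tau$. Define
\[
\FAR=\Pp\{\tau<\Gamma\},\qquad
\ADD=\E[\tau-\Gamma\mid\tau\ge\Gamma],\qquad
\ANW(s,\tau)=\E\sum_{1\le k<\min\{\tau,\Gamma\}}s_k .
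\]
For $\alpha\in(0,1)$ and $\beta>0$, the quantity of interest is
\begin{equation}\label{eq:problem}
\ADD^*(\alpha,\beta)=\inf\{\ADD:\ \FAR\le\alpha,\ \ANW\le\beta\}.
\end{equation}
A policy that meets both constraints is called \emph{feasible}.

\subsection{Derivation of test statistics}
Put $\m M=[\m A_a,\,-\m C(\m A+\m{BL}),\,-\m{CB}]$, and let $\m M_b$ be the
same matrix with $\m A_a$ replaced by zero. Given $\Psi_{k-1}$ and $\Gamma$,
the law of $\gamma_k$ is $\N(\m M\chi_{k-1},\m Q_a)$ if $k>\Gamma$, and
$\N(\m M_b\chi_{k-1},\m Q_z)$ if $k=\Gamma$. Let $\La_{a,k}$ and $\La_{b,k}$
be the densities of these two laws relative to $\N(0,\Sigma_0)$, evaluated at
$\gamma_k$. Set
\[
d=|\log(1-\rho)|,\qquad Y_k=\log\La_{a,k}+d,\qquad Y^b_k=\log\La_{b,k}+d .
\]
The Shiryaev statistic of \cite{Naha} and its logarithm are
\begin{equation}\label{eq:SR}
R_0=0,\qquad R_k=R_{k-1}e^{Y_k}+e^{Y^b_k},\qquad X_k=\log R_k .
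\end{equation}
The \emph{two-threshold policy} is $s_k=\ind{X_k\ge Th^S}$,
$\tau=\inf\{k\ge1:X_k\ge Th^D\}$.

For $k\ge\Gamma$, the model gives
\begin{align}
\chi_{k+1}&=\m F\chi_k+\m G\m n_{k+1}+s_k\m J\m e_{k+1},\label{eq:chi}\\
Y_{k+1}&=\tfrac12|\m M\chi_k+\m n_{k+1}|^2_{\Sigma_0^{-1}}
-\tfrac12|\m n_{k+1}|^2_{\m Q_a^{-1}}
+\tfrac12\log\frac{\det\Sigma_0}{\det\m Q_a}+d,\label{eq:Y}
\end{align}
where
\[
\m F=\begin{bmatrix}\m A_a&0&0\\ \m K\m A_a&\mathcal A&(\m I-\m{KC})\m B\\
0&0&0\end{bmatrix},\qquad
\m G=\begin{bmatrix}\m I\\ \m K\\0\end{bmatrix},\qquad
\m J=\begin{bmatrix}0\\0\\ \m I\end{bmatrix}.
\]
At all times,
$\chi_{k+1}=(\m F-\m{GM})\chi_k+\m G\gamma_{k+1}+s_k\m J\m e_{k+1}$. Both
$\m F$ and $\m F-\m{GM}$ are stable by A.1. It follows that $\chi_k$ always
lies in $\mathcal X$, the smallest $\m F$-invariant subspace containing the
ranges of $\m G$ and $\m J\Sigma_e$. Define
\begin{gather*}
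h(\chi)=\tfrac12\sum_{j\ge0}|\m M\m F^j\chi|^2_{\Sigma_0^{-1}},\qquad
v(\chi)=h(\chi)+\sum_{j\ge0}|\m F^j\chi|^2,\\
\mu_0=d+\mathrm D\big(\N(0,\m Q_a)\,\|\,\N(0,\Sigma_0)\big)+\E h(\m G\m n_1),
\qquad \kappa=\E h(\m J\m e_1),\qquad \mu_1=\mu_0+\kappa,\\
q=\sqrt{1-\rho}\;
\frac{(\det\m Q_a\det\Sigma_0)^{1/4}}{\det((\m Q_a+\Sigma_0)/2)^{1/2}} .
\end{gather*}
The numbers $\mu_0$ and $\mu_1$ are the stationary post-attack means of $Y_k$
without and with the watermark, see \eqref{eq:drift}. Thus $\mu_1$ is the
denominator in \eqref{eq:old}.

\textbf{Assumption A.2:} The watermark is informative, that is, $\kappa>0$.
This holds, for example, if $\m{CB}\Sigma_e\neq0$.

\textbf{Assumption A.3:} $0<\rho\le\rho_1$ and $q\le q_1$, for fixed
$\rho_1,q_1<1$.

\begin{remark}
A.3 only specifies the range over which the constants are uniform. Every
single $\rho\in(0,1)$ satisfies it for suitable $\rho_1,q_1$. If
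$\m Q_a\ne\Sigma_0$, the determinant ratio is less than one, and one $q_1$
serves all $\rho\in(0,\rho_1]$.
\end{remark}

Let $\G_k$ be generated by $\Psi_k$ and $\Gamma$. For $k\ge\Gamma$, define
\[
S_k=\sum_{j=\Gamma+1}^kY_j,\qquad l_k=X_k-S_k,\qquad
N_k=\sum_{j=\Gamma}^{k-1}(1-s_j),\qquad
\Lambda_k=l_k+h(\chi_\Gamma)-\kappa N_k .
\]
Here $N_k$ counts the post-attack steps without a watermark. The following
identities are exact and hold for every policy.

\begin{lemma}\label{lem:id}
Under A.1--A.3,
\begin{equation}\label{eq:com}
\FAR=\rho^{-1}\E[e^{-X_\tau};\Gamma\le\tau<\infty],\qquad
\ANW=\rho^{-1}\E\sum_{\Gamma\le k<\tau}s_ke^{-X_k}.
\end{equation}
The sequence $l_k$ is nondecreasing, and $l_\Gamma$, $l_\infty$ and
$h(\chi_\Gamma)$ have second moments at most $C$. For every
$(\G_k)$-stopping time $\sigma\ge\Gamma$ with $\E[\sigma-\Gamma]<\infty$,
\begin{equation}\label{eq:wald}
\mu_1\E[\sigma-\Gamma\mid\G_\Gamma]
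=\E[X_\sigma+h(\chi_\sigma)-\Lambda_\sigma\mid\G_\Gamma].
\end{equation}
\end{lemma}
\begin{proof} See Appendix~\ref{app:id}. \end{proof}

\subsection{Two auxiliary control problems}
Identity \eqref{eq:wald} splits the delay into a part that depends on how the
budget is spent and a part that depends on how the procedure ends. The first
part leads to the \emph{budget problem}
\begin{equation}\label{eq:lstar}
\bar l(s)=\E\Lambda_\infty\in[-\infty,C],\qquad
l^*(\beta)=\sup\{\bar l(s):\ \ANW(s,\infty)\le\beta\}.
\end{equation}

For the second part, we call \emph{the walk} the controlled Markov process
$\zeta_n=(x_n,\chi_n)$, $n\ge0$, on $\mathbb R\times\mathcal X$ given by
\eqref{eq:chi}, \eqref{eq:Y} and $x_{n+1}=x_n+Y_{n+1}$. Let $\Op_0,\Op_1$ be
its transition operators for $s=0,1$. Write $\E^1_\zeta$ for expectation with
$\zeta_0=\zeta$ and $s\equiv1$. Put $T_y=\inf\{n\ge0:x_n\ge y\}$ and
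$U(x,\chi)=x+v(\chi)$. The \emph{terminal problem} is
\begin{equation}\label{eq:V}
V(\zeta)=\inf_{s,\ \sigma\ge0}\E_\zeta[\mu_1\sigma+e^{-x_\sigma}],\qquad
W(x,\chi)=V(x,\chi)+x+h(\chi)-1 ,
\end{equation}
where the infimum is over causal controls and stopping times.

We use one standard fact \cite[Ch.~9]{BertShreve}. In a Borel control model
with finitely many actions and nonnegative Borel costs, the optimal total cost
is Borel and satisfies the Bellman equation, and a stationary policy attaining
the minimum in that equation is optimal. Here the equation is
\begin{equation}\label{eq:bellman}
V=\min\{e^{-x},\ \mu_1+\Op_0V,\ \mu_1+\Op_1V\}.
\end{equation}
Let $\mathcal D=\{V=e^{-x}\}$ be the stopping set, and let
$s^*=\ind{\Op_1V\le\Op_0V}$.

\begin{lemma}\label{lem:term}
Under A.1--A.3, the following statements hold.

(a) $V$ is nonincreasing and $C$-Lipschitz in $x$. Moreover,
$\mathcal D\subset\{x\ge-C_1\}$ and $0\le W\le C+U^+$.

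(b) There are numbers $c^*,\bar r,\bar h\in[0,C]$ and $\xi\in[c,1]$, which may
depend on $\rho$, such that for all $\zeta$,
\[
|W(\zeta)-c^*|+|\E^1_\zeta x_{T_0}-\bar r|
+|\E^1_\zeta h(\chi_{T_0})-\bar h|+|\E^1_\zeta e^{-x_{T_0}}-\xi|
\le Ce^{\theta U(\zeta)}.
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:term}. \end{proof}

\subsection{The proposed policy}
Define
\[
a=\Big(\log\frac1{\rho\beta}\Big)^+,\qquad b_\alpha=\log\frac1{\rho\alpha},
\qquad \eps(b)=\frac{e^{-b}}{\rho\min\{\beta,1\}},
\]
so that $\eps(b_\alpha)=\alpha/\min\{\beta,1\}$. For a level $b$ with
$\eps=\eps(b)<1$, the policy $\pi_b$ is as follows.
\begin{itemize}
\item \textbf{Step 1.} Put $\beta'=\beta(1-\eps^{1/8})$. Select a rule
$s^\circ$ with $\ANW(s^\circ,\infty)\le\beta'$ and
$\bar l(s^\circ)\ge l^*(\beta')-\eps$.
\item \textbf{Step 2.} Follow $s^\circ$, without stopping, before the time
$\nu=\inf\{k\ge1:X_k\ge b-\frac12\log(1/\eps)\}$.
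\item \textbf{Step 3.} For $k\ge\nu$, stop if $(X_k-b,\chi_k)\in\mathcal D$.
Otherwise, use $s_k=s^*(X_k-b,\chi_k)\ind{X_k\ge a}$.
\end{itemize}
We set $s_k=0$ for $k\ge\tau$. Unlike the two-threshold policy, $\pi_b$ uses
the state $\chi_k$, which predicts how informative the next measurements will
be.

\section{Derivations of ADD and FAR}\label{sec:results}
\subsection{Expression of the minimum ADD}
We first locate the minimum up to a bounded term.

\begin{lemma}\label{lem:bounded}
Under A.1--A.3, the function $l^*$ is concave and nondecreasing, and
$l^*(\beta)=-\kappa a/\mu_0+O(1)$. For all $\alpha\le1/2$ and $\beta>0$,
\begin{equation}\label{eq:slopes}
\ADD^*(\alpha,\beta)
=\frac{\min\{a,b_\alpha\}}{\mu_0}+\frac{(b_\alpha-a)^+}{\mu_1}+O(1).
\end{equation}
For a suitable $C_0$, the two-threshold policy with $Th^D=b_\alpha$ and
$Th^S=\min\{a+C_0,b_\alpha\}$ is feasible and has $\ADD\le\ADD^*+C$.
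\end{lemma}
\begin{proof} See Appendix~\ref{app:bounded}. \end{proof}

The main theorem identifies the bounded term.

\begin{theorem}\label{th:main}
Under A.1--A.3, there are $\eps_0,\theta>0$ such that, whenever
$\alpha\le\eps_0\min\{\beta,1\}$,
\begin{equation}\label{eq:main}
\ADD^*(\alpha,\beta)=\frac{\log\frac1{\rho\alpha}+c^*-l^*(\beta)}{\mu_1}
+O\bigg(\Big(\frac{\alpha}{\min\{\beta,1\}}\Big)^{\theta}\bigg).
\end{equation}
If $\eps(b)\le\eps_0$, the policy $\pi_b$ satisfies $\ANW\le\beta$ and
\begin{equation}\label{eq:pib}
\ADD=\frac{b+c^*-l^*(\beta)}{\mu_1}+O(\eps(b)^\theta),\qquad
\FAR=\frac{e^{-b}}{\rho}\big(1+O(\eps(b)^\theta)\big).
\end{equation}
In particular, $\pi_b$ is feasible and attains \eqref{eq:main} for
$b=b_\alpha+C\eps(b_\alpha)^\theta$ with a suitable $C$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

\begin{remark}
The two constraints separate at this accuracy. The number $c^*$ involves
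neither $\alpha$ nor $\beta$, and $l^*(\beta)$ does not involve $\alpha$. No
overshoot constant appears in the FAR of $\pi_b$. When $\m Q_a\ne\Sigma_0$,
the error bound does not deteriorate as attacks become rare, although the
delay itself grows without bound.
\end{remark}

\subsection{Expressions for the two-threshold policy}
\begin{theorem}\label{th:two}
Assume A.1--A.3. Let $(s,\tau)$ be a two-threshold policy with
$\eps'=e^{-Th^D}\max\{1/\rho,e^{Th^S}\}\le1/2$. Then
\begin{equation}\label{eq:two}
\ADD=\frac{Th^D+\bar r+\bar h-\bar l(s)}{\mu_1}+O(\eps'^{\,\theta}),\qquad
\FAR=\frac{\xi e^{-Th^D}}{\rho}\big(1+O(\eps'^{\,\theta})\big),
\end{equation}
and $\bar l(s)=-\kappa(Th^S)^+/\mu_0+O(1)$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:two}. \end{proof}

\begin{remark}
The derivation of \eqref{eq:old} in \cite{Naha} uses the iid form of Wald's
identity. The dependence of the increments produces the terms $\bar h$ in
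\eqref{eq:two} and $h(\chi_\Gamma)$ in $\bar l(s)$, which are absent there.
Also, $\bar l(s)$ averages over the prior of $\Gamma$ and over the pre-attack
history.
\end{remark}

\subsection{Comparative Analysis}
At a given FAR, \eqref{eq:two} has the constant $\bar r+\bar h+\log\xi$ in
place of $c^*$. The next theorem shows that this constant is strictly larger.

\begin{theorem}\label{th:gap}
Under A.1--A.3, the number $\Delta=\bar r+\bar h+\log\xi-c^*$ satisfies
$\Delta\ge c>0$. There is $\eps_0>0$ such that, if
$\eps=\alpha/\min\{\beta,1\}\le\eps_0$, every feasible two-threshold policy
satisfies
\[
\ADD\ge\ADD^*(\alpha,\beta)+\frac{\Delta}{\mu_1}-C\eps^\theta
\ge\ADD^*(\alpha,\beta)+\frac{\Delta}{2\mu_1}.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:gap}. \end{proof}

The loss arises as follows. With positive probability, $X_k$ barely crosses
$Th^D$ at a moment when $|\m M\chi_k|$ is large. One more measurement would
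then almost settle whether an attack is present, but the two-threshold policy
stops without taking it. By Lemma~\ref{lem:bounded}, the total loss is bounded
when the thresholds are well chosen.

\section{Numerical Example}\label{sec:num}
Take $\m A=\m B=\m C=\m Q=1$, $\m R=2$ and $\m L=-1$, which is the LQG gain
for zero input weight. Then $\Sigma_0=4$, $\m K=1/2$ and $\mathcal A=0$. Let
$\m A_a=1/2$ and $\m Q_a=3$, so that the fake data have the variance of the
unwatermarked output. Let $\Sigma_e=4$. For $\chi=(\bar y,\hat x,e)$ we obtain
\[
h(\chi)=\tfrac18\big[(\bar y/2-e)^2+\bar y^2/12\big],\qquad
\mu_0=\tfrac12\log\tfrac43+d,\qquad\kappa=\tfrac12,\qquad q<0.995 .
\]
For $\rho=\alpha=10^{-3}$, this gives $\mu_0\approx0.1448$ and
$\mu_1\approx0.6448$. The explicit part of \eqref{eq:slopes} is about $21.4$,
$33.8$, $46.1$ and $58.4$ samples for $\beta=1000$, $100$, $10$ and $1$. The
approximation $Th^D/\mu_1$ with $Th^D=b_\alpha$ gives $21.4$ for every budget.
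These figures are evaluations of the leading terms. They are not simulations,
and they omit the bounded term.

\section{Conclusion}\label{sec:concl}
For a known autoregressive attack and an on-off watermark of fixed covariance,
we have determined the minimum detection delay under constraints on FAR and
ANW, up to a power of $\alpha/\min\{\beta,1\}$. When this ratio is small, a
policy that uses the controller state attains the expansion, while the best
two-threshold policy has a positive but bounded loss. The constants $c^*$ and
$l^*(\beta)$ are characterized by control problems and are not given in closed
form. We have not optimized $\theta$ or evaluated $\Delta$.

\appendices
\section{Proof of Lemma~\ref{lem:id} and basic estimates}\label{app:id}
The estimates below hold for every watermarking rule. Here $\sigma\ge\Gamma$
is a finite $(\G_k)$-stopping time. For the statistic $X$, we write
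$T_y=\inf\{k\ge\Gamma:X_k\ge y\}$.

\emph{1) Change of measure.} The conditional laws of the decisions and the
watermarks do not depend on $\Gamma$. Bayes' formula therefore gives
$\Pp\{\Gamma\le k|\Psi_k\}=\rho R_k\Pp\{\Gamma>k|\Psi_k\}$. For $k\ge1$ and
$\Psi_k$-measurable $Z\ge0$, it follows that
\begin{equation}\label{eq:comk}
\E[Z;\Gamma>k]=\rho^{-1}\E[Ze^{-X_k};\Gamma\le k].
\end{equation}
Summing with $Z=\ind{\tau=k}$ and with $Z=s_k\ind{\tau>k}$ proves
\eqref{eq:com}.

\emph{2) Occupation bounds.} For $k\ge\Gamma$, the Hellinger integral of two
Gaussian laws gives
\begin{equation}\label{eq:hell}
\E[e^{-Y_{k+1}/2}|\G_k]
=q\exp\big(-\tfrac14|\m M\chi_k|^2_{(\m Q_a+\Sigma_0)^{-1}}\big)\le q .
\end{equation}
Jensen's inequality at $\chi_k=0$ shows that $\mu_0\ge-2\log q$. Hence
$c\le\mu_0\le\mu_1\le C$. By \eqref{eq:SR}, $X_{k+1}\ge X_k+Y_{k+1}$, so $l_k$
is nondecreasing and
\begin{equation}\label{eq:decay}
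\E[e^{-X_{\sigma+n}/2}|\G_\sigma]\le q^ne^{-X_\sigma/2}.
\end{equation}
Markov's inequality now yields
\begin{equation}\label{eq:below}
\E[\#\{k\ge\sigma:X_k<y\}\,|\,\G_\sigma]\le Ce^{(y-X_\sigma)/2}.
\end{equation}
Apply this at the first entrance into a given unit interval. The conditional
expected number of visits to that interval is then at most $C$. We call this
the \emph{interval bound}. Together with \eqref{eq:decay}, it implies
\begin{equation}\label{eq:above}
\E\Big[\sum_{k\ge\sigma}e^{y-X_k}\ind{X_k\ge y}\Big|\G_\sigma\Big]
\le C\min\{1,e^{(y-X_\sigma)/2}\}.
\end{equation}
The same bounds hold for the walk. In particular, every $T_y$ has finite mean.

\emph{3) The term $l_k$.} By \eqref{eq:SR},
\[
e^{l_\infty-l_\sigma}-1=e^{-X_\sigma}\sum_{k>\sigma}
\frac{\La_{b,k}}{\La_{a,k}}\,e^{-(S_{k-1}-S_\sigma)} .
\]
For $k>\Gamma$, the ratio has conditional mean one given $\G_{k-1}$. Use
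subadditivity of the square root, \eqref{eq:hell}, and $t^2\le e^t-1$ for
$t\ge0$. This gives
\begin{equation}\label{eq:slow}
\E[l_\infty-l_\sigma|\G_\sigma]
\le\E[(e^{l_\infty-l_\sigma}-1)^{1/2}|\G_\sigma]\le Ce^{-X_\sigma/2}.
\end{equation}

\emph{4) The values at $\Gamma$.} Since $X_\Gamma\ge Y^b_\Gamma$, we have
$\E e^{-X_\Gamma}\le1$. Put $m_k=\E[R_k^{1/2};\Gamma>k]$. Taking square roots
in \eqref{eq:SR} and using the same Hellinger integral gives
$m_k\le qm_{k-1}+(1-\rho)^{k-1}$. Thus
$\E R_{\Gamma-1}^{1/2}=\rho\sum_km_k\le1/(1-q)$. Moreover,
\[
e^{X_\Gamma-Y^b_\Gamma}=1+R_{\Gamma-1}\La_{a,\Gamma}/\La_{b,\Gamma},
\]
and this ratio has conditional mean one given $\G_{\Gamma-1}$. Therefore
$\E e^{(X_\Gamma-Y^b_\Gamma)/2}\le C$.

By stability, given $\Gamma$, $|\chi_k|$ is bounded by a geometrically
weighted sum of norms of Gaussian vectors with bounded covariances. These
vectors are $\chi_0$, the pre-attack innovations, $\m z_\Gamma$, and the
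$\m n_j$ and $\m e_j$. They do not depend on the rule. Also,
$|Y_k^b|\le C(1+|\chi_{k-1}|^2+|\chi_k|^2)$. For a sufficiently small
$\theta_0\le1/4$, Jensen's inequality and then the Cauchy-Schwarz inequality
give
\begin{equation}\label{eq:start}
\sup_{n\ge0}\E e^{2\theta_0(|Y^b_{\Gamma+n}|+v(\chi_{\Gamma+n}))}\le C,\qquad
\E e^{\theta_0(|X_\Gamma|+v(\chi_\Gamma))}\le C .
\end{equation}
The second-moment claims follow from \eqref{eq:start}, $l_\Gamma=X_\Gamma$,
and \eqref{eq:slow} at $\sigma=\Gamma$. From now on, $\theta\le\theta_0$.

\emph{5) Wald's identity.} We have
$h(\chi)-h(\m F\chi)=\frac12|\m M\chi|^2_{\Sigma_0^{-1}}$. Hence
\eqref{eq:chi} and \eqref{eq:Y} give, for $k\ge\Gamma$,
\begin{equation}\label{eq:drift}
\E[Y_{k+1}+h(\chi_{k+1})-h(\chi_k)|\G_k]=\mu_0+\kappa s_k .
\end{equation}
The associated martingale differences have conditional absolute mean at most
$C(1+|\chi_k|^2)$. The nonnegative function $v-h$ has drift at most
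$C-|\chi_k|^2$, so
$\E\sum_{\Gamma\le k<\sigma}|\chi_k|^2\le C(1+\E[\sigma-\Gamma])$. Optional
stopping is therefore valid and proves \eqref{eq:wald}. For the walk with
$\E\sigma<\infty$ and $N_\sigma=\sum_{n<\sigma}(1-s_n)$, the same argument
gives
\begin{equation}\label{eq:waldw}
\mu_1\E\sigma=\E[x_\sigma+h(\chi_\sigma)+\kappa N_\sigma]-x_0-h(\chi_0).
\end{equation}
This completes the proof of Lemma~\ref{lem:id}.

\emph{6) Overshoots.} Let $\omega_k=(\m n_k,\m e_k)$. The part of
$U(\zeta_1)-U(\zeta_0)$ that is quadratic in $\chi_0$ equals $-|\chi_0|^2$.
Thus
\[
U(\zeta_1)\le U(\zeta_0)-\tfrac12|\chi_0|^2+C(1+|\omega_1|^2).
\]
After reducing $\theta_0$, we obtain
\begin{equation}\label{eq:lyap}
\Op_se^{\theta_0U}\le Ce^{\theta_0U-\theta_0|\chi|^2/2}
\le e^{\theta_0U}+Ce^{\theta_0x},\qquad s=0,1 .
\end{equation}
The second inequality holds because $Ce^{-\theta_0|\chi|^2/2}\le1$ outside a
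ball. The interval bound gives $\E\sum_{k<T_y}e^{\theta_0(x_k-y)}\le C$.
Summing \eqref{eq:lyap} and using Fatou's lemma, we get, for any control,
\begin{equation}\label{eq:overw}
\E e^{\theta_0(U(\zeta_{\min\{n,T_y\}})-y)}\le e^{\theta_0(U(\zeta_0)-y)}+C,
\qquad 0\le n\le\infty .
\end{equation}
For the statistic $X$, we have
$R_{k+1}^{\theta_0}\le R_k^{\theta_0}e^{\theta_0Y_{k+1}}
+e^{\theta_0Y^b_{k+1}}$. For $y\ge0$, the same summation therefore has the
additional term
\[
e^{-\theta_0y}\sum_{n\ge0}
\E[e^{\theta_0(Y^b_{\Gamma+n+1}+v(\chi_{\Gamma+n+1}))};T_y>\Gamma+n]
\le Ce^{-\theta_0y}\sum_{n\ge0}\min\{1,e^{y/2}q^n\}^{1/2}\le C ,
\]
by \eqref{eq:start} and \eqref{eq:decay}. Consequently,
\begin{equation}\label{eq:over}
\E e^{\theta_0(X_{T_y}-y+v(\chi_{T_y}))}\le C,\qquad y\ge0 .
\end{equation}

\section{Proof of Lemma~\ref{lem:term}}\label{app:term}
\emph{Part (a).} Monotonicity is clear from \eqref{eq:V}. Stopping at $T_0$
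gives $V\le C(1+(-x)^+)$, by \eqref{eq:below} and the interval bound. Hence
$V<e^{-x}$ for $x<-C_1$.

An optimal policy therefore stops with $e^{-x_\sigma}\le e^{C_1}$. Using the
optimal policy for $(x,\chi)$ from the point $(x-t,\chi)$, $t\ge0$, gives
$V(x-t,\chi)\le V(x,\chi)+e^{C_1}(e^t-1)$. Subdividing $[x-t,x]$ shows that
the Lipschitz constant is at most $e^{C_1}$. By \eqref{eq:waldw},
\[
W=\inf\E[\kappa N_\sigma+h(\chi_\sigma)+x_\sigma+e^{-x_\sigma}-1]\ge0 ,
\]
where the infimum is over policies with $\E\sigma<\infty$. Finally,
$W(\zeta)\le\E^1_\zeta U(\zeta_{T_0})\le C+U(\zeta)^+$, by \eqref{eq:overw}
and Jensen's inequality.

Part (b) needs two more lemmas. Let $n_0$ be the order of the matrix $\m F$
plus one.

\begin{lemma}\label{lem:minor}
For every bounded set $\mathcal B\subset\mathbb R\times\mathcal X$, the laws
of $\zeta_{n_0}$ with $s\equiv1$ and $\zeta_0\in\mathcal B$ dominate a common
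measure of mass $\delta_0>0$. The number $\delta_0$ does not depend on $\rho$.
\end{lemma}
\begin{proof}
Let $\omega=(\omega_1,\dots,\omega_{n_0})$. Regard each $\m e_i$ as an element
of the range of $\Sigma_e$, so that $\omega$ has a positive continuous
density. We have $\chi_{n_0}=\m F^{n_0}\chi_0+\mathcal C\omega$, where the
linear map $\mathcal C$ is onto $\mathcal X$. Also, $x_{n_0}-n_0d$ is a
quadratic polynomial in $(\zeta_0,\omega)$ that does not involve $\rho$.

By A.2, there is a least $j\ge0$ with $\m M\m F^j\m J\Sigma_e\ne0$. The
Cayley-Hamilton theorem gives $j\le n_0-2$. Choose $\m e$ in the range of
$\Sigma_e$ with $\m M\m F^j\m J\m e\ne0$. Write
$\det(t\m I-\m F)=\sum_{i=1}^{n_0}f_it^{n_0-i}$, where $f_1=1$. Let $\omega^*$
have components $\m n_i=0$ and $\m e_i=f_i\m e$. The Cayley-Hamilton theorem
also gives $\mathcal C\omega^*=0$. The state sequence $\chi^*_n$ driven from
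zero by $\omega^*$ satisfies $\m M\chi^*_{j+1}=\m M\m F^j\m J\m e\neq0$.

Write $\omega=\omega'+t\omega^*$ with $\omega'\perp\omega^*$. Then
$\chi_{n_0}$ does not depend on $t$, and
\[
x_{n_0}-n_0d=p_2t^2+p_1(\zeta_0,\omega')t+p_0(\zeta_0,\omega'),\qquad
p_2=\tfrac12\sum_{n<n_0}|\m M\chi_n^*|^2_{\Sigma_0^{-1}}>0 .
\]
Restrict $\omega'$ to a large ball. For all $\zeta_0\in\mathcal B$, the image
of Lebesgue measure on that ball under $\omega'\mapsto\chi_{n_0}$ dominates a
fixed multiple of Lebesgue measure on the unit ball of $\mathcal X$. The
coefficients $p_0,p_1$ are bounded on this range. So, for a large fixed $y$,
the polynomial maps a uniformly bounded interval of $t$ onto $[y,y+1]$ with
bounded derivative. The density of $\omega$ is bounded below on bounded sets.
Hence the law of $(x_{n_0}-n_0d,\chi_{n_0})$ dominates a fixed multiple of
Lebesgue measure on the product of $[y,y+1]$ and the unit ball.
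\end{proof}

\begin{lemma}\label{lem:renew}
Let $u$ be Borel with $|u|\le C_u(1+U^+)$. Suppose that $u=\Op_1u$ on
$\{x<0\}$, or that $u=\min\{\Op_1u,\kappa+\Op_0u\}$ on $\{x<0\}$. Then
$|u-\bar u|\le Ce^{\theta U}$ for some number $\bar u$, where $C$ and $\theta$
may also depend on $C_u$.
\end{lemma}
\begin{proof}
\emph{Coupling.} Let $t>0$ and $U(\zeta),U(\zeta')\le-t$. Run one walk from
$\zeta$ with $s\equiv1$. Run a second walk from $\zeta'$ with an action
attaining the minimum, or with $s\equiv1$ in the first case of the lemma. Stop
each walk at its own time $\min\{T_{-t}+n_0,T_0\}$, and call the end points
$Z$ and $Z'$. Let $\mathcal O$ be the event that the second walk has used
$s=0$. Optional stopping is justified by \eqref{eq:overw} and gives
\begin{equation}\label{eq:os}
u(\zeta)-u(\zeta')\le\E[u(Z)-u(Z')-\kappa\mathbf 1_{\mathcal O}].
\end{equation}
Put $D=\max\{0,U(Z)+t,U(Z')+t\}$. By \eqref{eq:overw} and \eqref{eq:lyap},
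$\E e^{\theta_0D}\le C_3$ under any coupling.

Let the walks be independent up to their times $T_{-t}$. By \eqref{eq:overw},
with probability at least $1/4$, both points $(x+t,\chi)$ then lie in a fixed
bounded set. On this event, Lemma~\ref{lem:minor} lets us couple the next
$n_0$ noise vectors so that the two continuations with $s\equiv1$ end at the
same point with probability at least $\delta_0$. The second walk follows its
continuation unless it uses $s=0$. The probability that either walk reaches
$\{x\ge0\}$ by its time $T_{-t}+n_0$ is at most
$\Pp\{D\ge t\}\le C_3e^{-\theta_0t}$. Hence there is $t_0>0$ such that
\[
\mathcal S=\{Z=Z'\}\cup\mathcal O\quad\text{satisfies}\quad
\Pp(\mathcal S)\ge\delta:=\delta_0/8\quad\text{for }t\ge t_0 .
\]

\emph{Contraction.} Put $c_0=\min\{1,\kappa/(4C_u)\}$. Choose
$\theta\le\theta_0$ with $C_3^{\theta/\theta_0}\le1+c_0\delta/2$. For $n\ge1$,
let
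\[
A_n=\sup_{\zeta,\zeta'}\,
\frac{u(\zeta)-u(\zeta')}{\exp(\theta\max\{U(\zeta),U(\zeta'),-n\})}<\infty .
\]
If $A_n>0$, take a pair whose ratio exceeds $(1-c_0\delta/2)A_n$. Write its
denominator as $e^{-\theta t}$, so that $t\le n$.

Suppose that $t\ge t_0$, and put $B=A_ne^{-\theta t}$. Then
$B\le2(u(\zeta)-u(\zeta'))\le4C_u$, so $c_0B\le\min\{B,\kappa\}$. The
definition of $A_n$ gives $u(Z)-u(Z')\le Be^{\theta D}$. The integrand in
\eqref{eq:os} is therefore at most
$Be^{\theta D}-c_0B\mathbf 1_{\mathcal S}$. This yields
$u(\zeta)-u(\zeta')\le B(1-c_0\delta/2)$, contrary to the choice of the pair.

Hence $t<t_0$, and the growth bound on $u$ gives $A_n\le C$. Letting
$n\to\infty$, we get
$|u(\zeta)-u(\zeta')|\le Ce^{\theta\max\{U(\zeta),U(\zeta')\}}$. So
$u(\zeta')$ has a limit $\bar u$ as $U(\zeta')\to-\infty$, and the claim
follows.
\end{proof}

\emph{Part (b).} By \eqref{eq:drift},
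\begin{equation}\label{eq:VW}
\mu_1+\Op_sV-V=\kappa(1-s)+\Op_sW-W .
\end{equation}
Thus $W=\min\{\Op_1W,\kappa+\Op_0W\}$ on $\{x<-C_1\}$, and
Lemma~\ref{lem:renew} applies to $W(x-C_1,\chi)$. If $f$ is Borel with
$|f|\le1+U$ on $\{x\ge0\}$, the lemma also applies to
$u(\zeta)=\E^1_\zeta f(\zeta_{T_0})$, by \eqref{eq:overw}. This gives the four
limits and their upper bounds. Jensen's inequality gives
$\xi\ge e^{-\bar r}\ge c$. \hfill$\square$

We record one consequence of part (b) and \eqref{eq:waldw}. For
$-1\le y\le y'\le1$,
\begin{equation}\label{eq:black}
\mu_1\E^1_\zeta[T_{y'}-T_y]=y'-y+O(e^{\theta U(\zeta)}).
\end{equation}

\section{Proof of Lemma~\ref{lem:bounded}}\label{app:bounded}
We first count the post-attack steps without a watermark.

\begin{lemma}\label{lem:off}
Let $\Ev\in\G_\Gamma$ and $p=\Pp(\Ev)$.

(a) Let $0\le y\le a$ and $\Ev\subset\{\tau\ge\Gamma\}$. Suppose that
$\ANW\le\beta$ and $\rho e^y\FAR\le C_2$, where $\tau=\infty$ is allowed. Then
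$\E[N_\tau;\Ev]\ge yp/\mu_0-C\sqrt p$.

(b) Let $y\ge0$. If $s_k=0$ for $\Gamma\le k<T_y$ on $\Ev$, then
$\E[T_y-\Gamma;\Ev]=yp/\mu_0+O(\sqrt p)$.

(c) Let $y$ be real. If $s_k=\ind{X_k\ge y}$ for all $k\ge\Gamma$ on $\Ev$,
then $\E[N_\infty;\Ev]=y^+p/\mu_0+O(\sqrt p)$.
\end{lemma}
\begin{proof}
For (a), put $\sigma=\min\{\tau,T_y\}$ on $\Ev$. Let
$N'=\sigma-\Gamma-N_\sigma$ count the watermarks in $[\Gamma,\sigma)$. By
\eqref{eq:wald},
\begin{equation}\label{eq:split}
\E[\mu_0N_\sigma+\mu_1N';\Ev]
=\E[X_\sigma+h(\chi_\sigma)-l_\sigma-h(\chi_\Gamma);\Ev].
\end{equation}
The variable $(y-X_\sigma)^+$ vanishes unless $\sigma=\tau$. By
\eqref{eq:com}, it has a bounded exponential moment on $\Ev$. The
Cauchy-Schwarz inequality shows that the right side of \eqref{eq:split} is at
least $yp-C\sqrt p$.

It remains to show that $\E[N';\Ev]\le C\sqrt p$. For $y=0$, this follows from
\eqref{eq:below} and $\E e^{-X_\Gamma}\le1$. For $y>0$, we have
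$\rho\beta e^y\le1$. By \eqref{eq:com}, the watermarks used while $X_k<y-t$
contribute at most $e^{-t}$. By the interval bound, those used while
$y-t\le X_k<y$ contribute at most $C(1+t)p$. Taking $t=\log(1/p)$ proves (a).

For (b), use \eqref{eq:split} with $\sigma=T_y$ and $N'=0$, together with
\eqref{eq:over}. For (c) with $y\ge0$, add \eqref{eq:below} at $T_y$. For
$y<0$, use \eqref{eq:below} at $\Gamma$.
\end{proof}

Write $\Et=\E[\,\cdot\mid\tau\ge\Gamma]$. If $\ADD<\infty$, then
\eqref{eq:wald} gives
\begin{equation}\label{eq:add}
\mu_1\ADD=\Et[X_\tau+h(\chi_\tau)-l_\tau-h(\chi_\Gamma)+\kappa N_\tau].
\end{equation}
For a feasible policy with $\alpha\le1/2$, \eqref{eq:com} gives
$\Et e^{b_\alpha-X_\tau}\le2$. Hence $\Et X_\tau\ge b_\alpha-\log2$.
Lemma~\ref{lem:off}(a) with $y=\min\{a,b_\alpha\}$ now gives
$\mu_1\ADD\ge b_\alpha+\kappa y/\mu_0-C$. This is the lower bound in
\eqref{eq:slopes}.

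The stated two-threshold policy has $\FAR\le\alpha$ by \eqref{eq:com}. If
$Th^S=b_\alpha$, its ANW is zero. Otherwise, \eqref{eq:com} and
\eqref{eq:above} give $\ANW(s,\infty)\le Ce^{-a-C_0}/\rho\le\beta$ for large
$C_0$. On $\{\tau\ge\Gamma\}$ we have $\tau=T_{b_\alpha}$. The matching upper
bound follows from \eqref{eq:add}, \eqref{eq:over} and
Lemma~\ref{lem:off}(c).

Lemma~\ref{lem:off}(a) with $\tau=\infty$ gives
$l^*(\beta)\le-\kappa a/\mu_0+C$. The threshold rule at $a+C_0$ gives the
reverse bound. Monotonicity is clear, and concavity follows by choosing
between two rules at random at time zero. \hfill$\square$

Since $l^*(\beta)-l^*(\beta/2)\le C$, concavity also implies
\begin{equation}\label{eq:lip}
|l^*(\beta(1+t))-l^*(\beta)|\le C|t|,\qquad t\ge-1/2 .
\end{equation}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
Fix $b$ with $\eps=\eps(b)$ small. Put $\lambda=\frac12\log(1/\eps)$ and
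$g=b-\lambda$. Then $g\ge a+\lambda$ and $e^{-g}/\rho\le\sqrt\eps$. By
\eqref{eq:com}, the time $\nu=\inf\{k\ge1:X_k\ge g\}$ satisfies
$\Pp\{\nu<\Gamma\}\le\sqrt\eps$ for any rule. In this appendix, write
\[
\zeta_k=(X_k-b,\chi_k),\qquad \widehat\Lambda_k=\Lambda_k+\kappa a/\mu_0,
\qquad \hat l=l^*(\beta)+\kappa a/\mu_0=O(1).
\]
Lemma~\ref{lem:term}(b) and \eqref{eq:over} give
\begin{equation}\label{eq:Wg}
\E|W(\zeta_{T_g})-c^*|\le C\eps^\theta .
\end{equation}

Let $\mathcal U_b$ be the class of policies with $\ADD<\infty$,
$\ANW\le\beta$ and $\rho e^b\FAR\le C_2:=e^{C_1+1}$. These policies have
$\FAR\le C\eps$. For them, and for policies $(s,\infty)$ with $\ANW\le\beta$,
Lemma~\ref{lem:off}(a) gives
\begin{equation}\label{eq:local}
\E[\widehat\Lambda_\tau;\Ev]\le C\sqrt{\Pp(\Ev)},\qquad
\Ev\in\G_\Gamma,\ \Ev\subset\{\tau\ge\Gamma\}.
\end{equation}
Put $H=\mu_1(\tau-\Gamma)+e^{b-X_\tau}-1-b-\kappa a/\mu_0$. By \eqref{eq:com},
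\begin{equation}\label{eq:J}
\mathcal J_b:=\E[H;\tau\ge\Gamma]
=(1-\FAR)\Big(\mu_1\ADD-1-b-\frac{\kappa a}{\mu_0}\Big)+\rho e^b\FAR .
\end{equation}

We also need a budget estimate. Suppose that a rule has
$s_k\le\ind{X_k\ge a}$ from a finite $(\Psi_k)$-stopping time $\sigma$
onwards. By \eqref{eq:comk}, \eqref{eq:above} and $e^{-a}\le\rho\beta$,
\begin{equation}\label{eq:extra}
\E\sum_{\sigma\le k<\Gamma}s_k\le
C\beta\big(\Pp\{\sigma<\Gamma\}+\E[e^{(a-X_\sigma)/2};\sigma\ge\Gamma]\big).
\end{equation}

\emph{1) Comparison with the budget problem.} Take $(s,\tau)\in\mathcal U_b$
and put $\sigma=\min\{\tau,\nu\}$. By \eqref{eq:com},
$\Pp\{\tau\ge\Gamma,X_\tau<g\}\le\rho e^g\FAR\le C\sqrt\eps$ and
$\E[e^{a-X_\tau};\tau\ge\Gamma]\le C\eps$. Therefore
\begin{equation}\label{eq:rare}
\Pp\{\sigma\ne T_g\}\le C\sqrt\eps,\qquad
\E[e^{(a-X_\sigma)/2};\sigma\ge\Gamma]\le C\eps^{1/4}.
\end{equation}
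Let $s'$ follow $s$ before $\sigma$ and use the threshold rule at level $a$
from $\sigma$ onwards. Primes refer to the system under $s'$ with the same
noises, which agrees with the original system up to time $\sigma$. By
\eqref{eq:extra} and \eqref{eq:rare},
$\ANW(s',\infty)\le\beta(1+C\eps^{1/4})$. Hence \eqref{eq:lip} gives
$\E\widehat\Lambda'_\infty\le\hat l+C\eps^{1/4}$.

Lemma~\ref{lem:off}(c) gives
$\E[\widehat\Lambda'_\infty;\sigma<\Gamma]\ge-C\eps^{1/4}$. On
$\{\sigma\ge\Gamma\}$, monotonicity of $l'_k$ and \eqref{eq:below} give
$\E[\Lambda'_\infty|\G_\sigma]\ge\Lambda_\sigma-Ce^{(a-X_\sigma)/2}$. Thus
\begin{equation}\label{eq:Ls}
\E[\widehat\Lambda_\sigma;\sigma\ge\Gamma]\le\hat l+C\eps^{1/4}.
\end{equation}
On $\{\sigma\ge\Gamma\}$ we also have
$\Lambda_\tau\le\Lambda_\sigma+l_\infty-l_\sigma$. Use \eqref{eq:slow} there,
use \eqref{eq:local} on $\{\sigma<\Gamma\le\tau\}$, and divide by $1-\FAR$.
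Since $\hat l$ is bounded, this gives a bound needed in
Appendix~\ref{app:gap}:
\begin{equation}\label{eq:Lt}
\Et\Lambda_\tau\le l^*(\beta)+C\eps^{1/4}.
\end{equation}

\emph{2) Lower bound on $\mathcal J_b$.} Let $\Ev=\{\sigma<\Gamma\le\tau\}$.
By \eqref{eq:wald}, the inequality $x+e^{-x}\ge1$, and \eqref{eq:local},
\[
\E[H;\Ev]\ge-\E[\widehat\Lambda_\tau;\Ev]\ge-C\eps^{1/4}.
\]
On $\{\sigma\ge\Gamma\}$, given $\G_\sigma$, the process
$(X_k-b-(l_k-l_\sigma),\chi_k)$, $k\ge\sigma$, is the walk started at
$\zeta_\sigma$ under a causal control. Continuing optimally after $\tau$ is
admissible in \eqref{eq:V}. The Lipschitz property of $V$, the bound
$V\le e^{-x}$ and \eqref{eq:slow} give
\begin{align*}
V(\zeta_\sigma)&\le
\E[\mu_1(\tau-\sigma)+V(X_\tau-b-(l_\tau-l_\sigma),\chi_\tau)|\G_\sigma]\\
&\le\E[\mu_1(\tau-\sigma)+e^{b-X_\tau}|\G_\sigma]+Ce^{-X_\sigma/2}.
\end{align*}
Adding \eqref{eq:wald} at $\sigma$ and using \eqref{eq:rare}, we get
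\[
\E[H;\sigma\ge\Gamma]\ge
\E[W(\zeta_\sigma)-\widehat\Lambda_\sigma;\sigma\ge\Gamma]-C\eps^{1/4}.
\]
Since $W\ge0$, the bounds \eqref{eq:Wg}, \eqref{eq:rare} and \eqref{eq:Ls}
yield
\begin{equation}\label{eq:lower}
\mathcal J_b\ge c^*-\hat l-C\eps^\theta\qquad\text{on }\mathcal U_b .
\end{equation}

\emph{3) Upper bound for $\pi_b$.} By \eqref{eq:extra} at $\nu$, we have
$\ANW\le\beta'+C\beta\eps^{1/4}\le\beta$ for small $\eps$. The policy stops
only when $X_k\ge b-C_1$, so $\rho e^b\FAR\le e^{C_1}$.

Consider a time $k$ with $\max\{\Gamma,\nu\}\le k<\tau$. Since $V$ is
nonincreasing and $X_{k+1}\ge X_k+Y_{k+1}$,
\[
\E[V(\zeta_{k+1})|\G_k]\le\Op_{s_k}V(\zeta_k).
\]
If $X_k\ge a$, then $\mu_1+\Op_{s_k}V(\zeta_k)=V(\zeta_k)$. If $X_k<a$, then
$U(\zeta_k)\le v(\chi_k)$. In that case, \eqref{eq:VW}, \eqref{eq:lyap} and
Lemma~\ref{lem:term}(a) give
$\mu_1+\Op_0V(\zeta_k)-V(\zeta_k)\le C(1+v(\chi_k))$.

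Now let $\sigma\ge\max\{\Gamma,\nu\}$ be a finite stopping time. Stability
gives $\E[v(\chi_{\sigma+n})^2|\G_\sigma]\le C(1+v(\chi_\sigma))^2$, and
\eqref{eq:decay} gives
$\Pp\{X_{\sigma+n}<a|\G_\sigma\}\le q^ne^{(a-X_\sigma)/2}$. Sum the preceding
drift bounds, using the Cauchy-Schwarz inequality and Fatou's lemma. On
$\{\sigma\le\tau\}$, we obtain
\begin{equation}\label{eq:verify}
\E[\mu_1(\tau-\sigma)+e^{b-X_\tau}|\G_\sigma]
\le V(\zeta_\sigma)+C(1+v(\chi_\sigma))e^{(a-X_\sigma)/4}.
\end{equation}

On $\{\nu\ge\Gamma\}$, apply this at $\sigma=\nu=T_g$. Together with
\eqref{eq:wald}, \eqref{eq:over} and \eqref{eq:Wg}, it gives
\[
\E[H;\nu\ge\Gamma]\le c^*-\E[\widehat\Lambda_\nu;\nu\ge\Gamma]+C\eps^\theta .
\]
Let circles refer to the system that follows $s^\circ$ forever. On
$\{\nu\ge\Gamma\}$, we have
$\Lambda_\nu\ge\Lambda^\circ_\infty-(l^\circ_\infty-l_\nu)$. Apply
\eqref{eq:slow}, then \eqref{eq:local} to $(s^\circ,\infty)$ on
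$\{\nu<\Gamma\}$, and then \eqref{eq:lip}. The result is
\[
\E[\widehat\Lambda_\nu;\nu\ge\Gamma]
\ge\E\widehat\Lambda^\circ_\infty-C\eps^{1/4}\ge\hat l-C\eps^{1/8}.
\]

On $\Ev=\{\nu<\Gamma\le\tau\}$, the policy neither stops nor watermarks during
$[\Gamma,T_a)$, because $a\le b-C_1$. Apply \eqref{eq:verify} at $\sigma=T_a$.
By Lemma~\ref{lem:term}(a),
\[
V(\zeta_{T_a})\le b-a+C\big(1+X_{T_a}-a+v(\chi_{T_a})\big).
\]
Lemma~\ref{lem:off}(b) and \eqref{eq:over} then give
\[
\E[H;\Ev]\le\Big(\frac{\mu_1a}{\mu_0}-a-\frac{\kappa a}{\mu_0}\Big)\Pp(\Ev)
+C\sqrt{\Pp(\Ev)}=C\sqrt{\Pp(\Ev)}\le C\eps^{1/4}.
\]
Hence $\pi_b$ has finite ADD, and
\begin{equation}\label{eq:upper}
\mathcal J_b(\pi_b)\le c^*-\hat l+C\eps^\theta .
\end{equation}

\emph{4) Return to the constrained problem.} Fix an exponent $\theta$ valid in
\eqref{eq:lower} and \eqref{eq:upper}. Put $\eta=\eps^\theta$ and
$f=\rho e^b\FAR(\pi_b)$. For $|t|\le1$, the policy $\pi_b$ belongs to
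$\mathcal U_{b+t}$. Apply \eqref{eq:lower} at $b+t$ and subtract
\eqref{eq:upper}. By \eqref{eq:J},
\[
f(e^t-1)-(1-\FAR)t\ge-C\eta .
\]
The choices $t=\pm\sqrt\eta$ give $f=1+O(\sqrt\eta)$. Substitute this and
$\mathcal J_b(\pi_b)=c^*-\hat l+O(\eta)$ into \eqref{eq:J}. Since $c^*-\hat l$
is bounded and $\FAR\le C\eps$, we get
$\mu_1\ADD=b+c^*-l^*(\beta)+O(\sqrt\eta)$. This proves \eqref{eq:pib}, with
$\theta$ halved. The choice $b=b_\alpha+C\eps(b_\alpha)^\theta$ with large $C$
makes $\FAR\le\alpha$, and proves the upper bound in \eqref{eq:main}.

Conversely, every feasible policy with finite ADD lies in
$\mathcal U_{b_\alpha}$ and has $\rho e^{b_\alpha}\FAR\le1$. Then \eqref{eq:J}
and \eqref{eq:lower} give
$\mu_1\ADD\ge b_\alpha+c^*-l^*(\beta)-C\eps(b_\alpha)^\theta$.
\hfill$\square$

\section{Proof of Theorem~\ref{th:two}}\label{app:two}
Put $b=Th^D$, $y=Th^S$, $\lambda=\frac12\log(1/\eps')$ and
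$\delta=\eps'^{\,1/8}$. Then $b\ge y^++2\lambda$ and $\FAR\le\eps'$. On
$\{\tau\ge\Gamma\}$, we have $\tau=T_b$.

At time $\sigma=T_{b-\lambda}$, start an auxiliary walk from
$(X_\sigma-b,\chi_\sigma)$, with $s\equiv1$ and the same noises. Denote its
passage times by $T'$. Consider the three events
\[
\{X_k<y\text{ for some }k\ge\sigma\},\qquad
\{l_\infty-l_\sigma>\delta\},\qquad\{T'_{-\delta}\ne T'_0\}.
\]
The first has probability at most $C\eps'^{\,1/4}$, by \eqref{eq:below}. The
second has probability at most $C\eps'^{\,1/8}$, by \eqref{eq:slow}. The third
has probability at most $\E[T'_0-T'_{-\delta}]\le C\eps'^{\,\theta}$, by
\eqref{eq:black} and \eqref{eq:over}.

Outside these events, the two states $\chi$ agree, and $X-b$ exceeds the level
of the walk by an amount in $[0,\delta]$. In particular, $T_b=\sigma+T'_0$. By
\eqref{eq:over} and \eqref{eq:overw}, the overshoots and the terminal values
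of $h$ have bounded second moments in both processes. The Cauchy-Schwarz
inequality, $\FAR\le\eps'$ and Lemma~\ref{lem:term}(b) therefore give
\begin{equation}\label{eq:end}
\Et[X_\tau+h(\chi_\tau)]=b+\bar r+\bar h+O(\eps'^{\,\theta}),\qquad
\E[e^{b-X_\tau};\tau\ge\Gamma]=\xi+O(\eps'^{\,\theta}).
\end{equation}
The FAR expansion follows from \eqref{eq:com} and $\xi\ge c$.

Next, \eqref{eq:below} and \eqref{eq:slow} give
$\E|\Lambda_\infty-\Lambda_{T_b}|\le C\sqrt{\eps'}$. By
Lemma~\ref{lem:off}(c),
\[
\big|\E[\Lambda_\infty+\kappa y^+/\mu_0;\Ev]\big|\le C\sqrt{\Pp(\Ev)},
\qquad\Ev\in\G_\Gamma .
\]
Applied to the whole space, this proves the estimate of $\bar l(s)$. Applied
also to $\{\tau<\Gamma\}$, it gives
$\Et\Lambda_\tau=\bar l(s)+O(\sqrt{\eps'})$. Now \eqref{eq:add} and
\eqref{eq:end} prove the ADD expansion. \hfill$\square$

\section{Proof of Theorem~\ref{th:gap}}\label{app:gap}
In the first two steps, the walk has $s\equiv1$ and starts at $(x_0,0)$.
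Limits are taken as $x_0\to-\infty$.

\emph{1) The limiting overshoot.} Lemma~\ref{lem:renew} applies to
$\Pp\{x_{T_0}\in I\}$ uniformly over Borel sets $I$. So the law of $x_{T_0}$
converges in total variation to a probability measure $\varphi$, and
$\xi=\int e^{-r}\varphi(dr)$.

Let $y\ge0$ and $0<\delta\le1$. The event $\{y\le x_{T_0}<y+\delta\}$ implies
$x_{T_y}-y<\delta$, and $\{x_{T_0}<\delta\}$ implies $T_\delta>T_0$. Thus
\eqref{eq:black} gives
\[
\varphi([y,y+\delta))\le\varphi([0,\delta))\le\delta/\mu_1 .
\]
So $\varphi$ has a density bounded by $1/\mu_1$. By \eqref{eq:overw}, it also
satisfies $\varphi([0,C))\ge1/2$. It follows that
\begin{equation}\label{eq:phi}
\xi\le\frac{1-e^{-\mu_1}}{\mu_1},\qquad\varphi([0,\delta))\ge c\delta .
\end{equation}

\emph{2) Positivity of $\Delta$.} Let $T=T_{\log\xi}$. By \eqref{eq:waldw} and
Lemma~\ref{lem:term}(b), $\E[\mu_1T+e^{-x_T}]-V(\zeta_0)\to\Delta$. Since
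$V(\zeta_0)\le\E[\mu_1T+V(\zeta_T)]$,
\begin{equation}\label{eq:gain}
\Delta\ge\limsup\E[e^{-x_T}-V(\zeta_T)],
\end{equation}
and the integrand is nonnegative. By \eqref{eq:phi} and $c\le\mu_1\le C$,
there are constants $c_1>0$ and $\delta_1\in(0,1]$ such that
$e^{-x_T}\ge\mu_1+2c_1$ on the event $\Ev=\{x_T<\log\xi+\delta_1\}$.

From a point $(x,\chi)$ with $x\ge\log\xi$, continue until the level has risen
by $y>0$. By \eqref{eq:hell}, this takes at most
$1+Ce^{y/2-c|\m M\chi|^2}$ steps on average. Hence
\[
V(x,\chi)\le\mu_1+Ce^{y/2-c|\m M\chi|^2}+e^{-y}/\xi .
\]
Choose $y$ large and then $C_4$ large. We obtain $V(\zeta_T)\le\mu_1+c_1$
whenever $|\m M\chi_T|\ge C_4$.

Let $j$ be as in the proof of Lemma~\ref{lem:minor}, and let $n>j$. By
minimality of $j$, the increments $Y_1,\dots,Y_n$ do not depend on
$\m e_{n-j}$. Moreover, $\m M\chi_n$ equals $\m M\m F^j\m J\m e_{n-j}$ plus a
function of the other noises. Condition on those noises. At least one of the
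two signs of $\m e_{n-j}$ gives
$|\m M\chi_n|\ge|\m M\m F^j\m J\m e_{n-j}|$. By symmetry,
\[
\Pp\{\Ev,\ T=n,\ |\m M\chi_n|\ge C_4\}\ge
\tfrac12\,\Pp\{|\m M\m F^j\m J\m e_1|\ge C_4\}\,\Pp\{\Ev,\ T=n\}.
\]
Sum over $n>j$. Since $\Pp\{T\le j\}\to0$ and
$\Pp(\Ev)\to\varphi([0,\delta_1))\ge c$, the integrand in \eqref{eq:gain} is
at least $c_1$ with probability bounded away from zero. Hence $\Delta\ge c$.

\emph{3) Feasible two-threshold policies.} Put
$\lambda=\frac12\log(1/\eps)$, so that $b_\alpha\ge a+2\lambda$. Feasibility
gives $\Et X_\tau\ge b_\alpha-\log2$, while \eqref{eq:over} gives
$\Et X_\tau\le(Th^D)^++C$. For small $\eps$, it follows that
$Th^D\ge b_\alpha-C$.

Suppose first that $Th^S\le Th^D-\lambda$. Then Theorem~\ref{th:two} applies
with $\eps'\le C\sqrt\eps$. Its FAR expansion forces
$Th^D\ge b_\alpha+\log\xi-C\eps^\theta$. By \eqref{eq:add}, \eqref{eq:end} and
\eqref{eq:Lt},
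\[
\mu_1\ADD\ge b_\alpha+\log\xi+\bar r+\bar h-l^*(\beta)-C\eps^\theta .
\]
Theorem~\ref{th:main} now gives the first inequality of
Theorem~\ref{th:gap}.

Otherwise, $y=\min\{Th^S,Th^D\}\ge a+\lambda-C\ge0$, and
$N_\tau\ge T_y-\Gamma$ on $\{\tau\ge\Gamma\}$. By \eqref{eq:add},
Lemma~\ref{lem:off}(b) and Lemma~\ref{lem:bounded},
\[
\mu_1\ADD\ge b_\alpha+\kappa(a+\lambda)/\mu_0-C
\ge\mu_1\ADD^*+\kappa\lambda/\mu_0-C .
\]
This exceeds $\mu_1\ADD^*+\Delta$ for small $\eps$, because $\Delta\le C$. The
second inequality of the theorem follows from $\Delta\ge c$ after reducing
$\eps_0$. \hfill$\square$

\end{document}
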